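# A Least-Squares Approach for Backstepping PDE Design: Stabilization when the Kernel Equations Have No Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping by minimization of the residual of the kernel equations is studied without assuming that these equations are solvable. Scalar one-dimensional parabolic and first-order hyperbolic plants are considered, with a Fredholm term of arbitrary size and one Dirichlet input. Every kernel that minimizes the mean square residual is shown to stabilize the plant exponentially in the $\mathcal L^2$-norm, provided that the plant is stabilizable. Neither a small residual nor an invertible transformation is required. Polynomial kernels of sufficiently high degree inherit this property when the reaction or recirculation coefficient is polynomial. A regularized design remains stabilizing across a simple transversal loss of controllability, where the exact kernels diverge. For hyperbolic plants, counterexamples show that stabilization can fail with every other $\mathcal L^r$-norm, $1<r\le\infty$.

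## I. INTRODUCTION

Backstepping stabilizes a Partial Differential Equation (PDE) by mapping it to a stable target through an integral transformation [1], [2]. For strict-feedback plants a Volterra transformation suffices. Partial Integro-Differential Equations (PIDEs) with integrals over the whole domain call for a Fredholm transformation, whose existence and invertibility are no longer automatic.

These two properties were first obtained under smallness or separability conditions [3], [4]. For first-order hyperbolic PIDEs, Coron, Hu and Olive [5] obtained them under exact controllability, which is also necessary and which can fail. General theories of exact Fredholm transformations are now available [6], [7]. Stable uncontrollable modes can be accommodated by retaining the stable part of the plant in the target [8], or by turning to modal or Riccati designs [9]. These routes require a spectral decomposition or a nonlinear operator equation.

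Ascencio, Astolfi and Parisini [10] keep the simple target and replace the Kernel-PIDE by a convex minimization of its residual. They assume that an exact kernel exists. Their stability test asks for an invertible transformation and a residual that is small relative to the inverse kernel. Designs based on learned kernels [11] also rely on closeness to an exact solution. The convex problem, however, makes sense for every plant, which raises a question: *what feedback does it produce when there is no exact kernel to approximate?*

This article answers the question for two classes of scalar plants with one boundary input: the hyperbolic class of [10], and reaction-diffusion equations with a Fredholm term.

1. The mean square residual attains its minimum, and **every minimizer stabilizes the plant if the plant is stabilizable**. Every closed-loop eigenvalue is either uncontrollable or lies in $\operatorname{Re}s\le-\alpha$. The designer sets $\alpha$ through the target or through a weight in the objective.
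2. A small optimality gap can replace a small residual. Consequently, polynomial kernels of sufficiently high degree stabilize when the coefficient $\lambda$ or $f$ of Section II is polynomial.
3. At a simple transversal loss of controllability of a stable mode, the exact kernel diverges. For $\alpha>0$, a regularized minimizer stabilizes all nearby plants of the family.
4. In the hyperbolic class, statement 1 fails for all other $\mathcal L^r$-norms with $1<r\le\infty$. It also fails for the sum of two root mean squares used in [10].

The existence of some stabilizing feedback under the Hautus condition is classical in nature [9]. The contribution here is that a linear least-squares problem with a fixed target finds one, without identifying the uncontrollable modes. The idea of the proof comes from Fejér's theorem on the zeros of extremal polynomials [12], familiar as the stability of least-squares linear predictors [13]: a misplaced zero could be moved so as to lower the cost. Lemma 3 constructs such a move for backstepping kernels.

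Section II fixes the framework and Section III proves the general results. Sections IV and V treat the parabolic and hyperbolic classes. Examples and counterexamples follow in Section VI, and conclusions in Section VII.

## II. Preliminaries

### A. Notation

Let $\Omega=[0,1]$, $\Omega_L=\{0\le y\le x\le1\}$, $\Omega_U=\{0\le x\le y\le1\}$ and $\mathcal H=\mathcal L^2(\Omega;\mathbb C)$. Write $[p,u]=\int_0^1pu$ and $(\psi\otimes\phi)u=[\phi,u]\psi$. The integral operator with kernel $k\in\mathcal L^2(\Omega^2)$ is denoted by $\mathbb F_k$. These are the Hilbert–Schmidt (HS) operators, and they are identified with their kernels.

The plant and the target are
$$u_t=\mathbb Au,\quad u(1,t)=U(t),\qquad\qquad w_t=\mathbb Jw,\quad w(1,t)=0,$$
where $\mathbb A,\mathbb J:\mathcal D\to\mathcal H$ are given below. All coefficients are real, and $h\in\mathcal L^2(\Omega^2)$ is arbitrary.

| | Parabolic class | Hyperbolic class |
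|---|---|---|
| $\mathcal D$ | $\{u\in H^2(\Omega):u(0)=0\}$ | $H^1(\Omega)$ |
| $\mathbb Au$ | $u''+\lambda u+\mathbb F_hu$ | $u'+f\,u(0)+\mathbb F_hu$ |
| $\mathbb Jw$ | $w''-cw$ | $w'$ |
| Data | $\lambda\in\mathcal C^1(\Omega)$, constant $c>-\pi^2$ | $f\in\mathcal L^2(\Omega)$ |
| Rate | $\alpha=c+\pi^2$ | any $\alpha\ge0$ |
| Weight | $\varrho(x)=1$ | $\varrho(x)=e^{2\alpha x}$ |

The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ carry the weight $\varrho(x)$, for functions and for kernels. Thus $\|\mathbb F_\delta\|^2=\iint\varrho(x)|\delta(x,y)|^2\,dx\,dy$.

The spectrum $\sigma_0$ of the target is $\{-c-j^2\pi^2:j\ge1\}$ in the parabolic class and is empty in the hyperbolic class. For $s\notin\sigma_0$, let $\mathbb G_s$ be the resolvent of the target, which is HS and injective. Let $\psi_s\in\mathcal D$ solve $\mathbb J\psi_s=s\psi_s$, $\psi_s(1)=1$. Then
$$\mathbb G_s(s-\mathbb J)w=w-w(1)\psi_s,\qquad w\in\mathcal D. \tag{1}$$

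If $w\in\mathcal D$ and $w(1)=0$, integration by parts (with Wirtinger's inequality in the parabolic class) gives $\operatorname{Re}\langle\mathbb Jw,w\rangle\le-\alpha\|w\|^2$. Applying this to $w=\mathbb G_s\delta(\cdot,y)$ and integrating in $y$ yields, for every $\mathbb R=\mathbb F_\delta$,
$$\operatorname{Re}\langle\mathbb G_s\mathbb R,\mathbb R\rangle\ge(\operatorname{Re}s+\alpha)\,\|\mathbb G_s\mathbb R\|^2. \tag{2}$$

### B. Closed-Loop Operators

For a gain $p\in\mathcal H$, the feedback $U=[p,u]$ defines the restriction $\mathbb A_p$ of $\mathbb A$ to $\{u\in\mathcal D:u(1)=[p,u]\}$. Its spectrum is denoted by $\sigma(p)$. Define $\mathbb M_p(s):\mathcal D\to\mathcal H\times\mathbb C$ by
$$\mathbb M_p(s)u=\big((s-\mathbb A)u,\ u(1)-[p,u]\big).$$

**Lemma 1.**

(i) *$\mathbb M_p(s)$ is Fredholm of index zero. In any half-plane $\operatorname{Re}s\ge\omega$ it is invertible for large $|s|$, uniformly for $(p,h)$ in compact sets. The set $\sigma(p)$ consists of eigenvalues, finitely many in each such half-plane.*

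(ii) *$\mathbb A_p$ generates a $C_0$-semigroup with growth bound $\omega(p)=\sup\operatorname{Re}\sigma(p)$.*

(iii) *If $\omega>\omega(p)$, then $\omega(p+e)\le\omega$ for all sufficiently small $e\in\mathcal H$.*

*Proof.* For $s\notin\sigma_0$, the map $u\mapsto((s-\mathbb J)u,u(1))$ is an isomorphism. Every $\mathbb M_p(s)$ is a compact perturbation of such a map. By (1), the equation $\mathbb M_p(s)u=(\eta,\beta)$ is equivalent to
$$u-[p,u]\psi_s-\mathbb G_s(\mathbb A-\mathbb J)u=\mathbb G_s\eta+\beta\psi_s. \tag{3}$$
Let $|s|\to\infty$ with $\operatorname{Re}s\ge\omega$.

In the parabolic class, $\mathbb G_s=O(1/|s|)$ in operator norm, $\|\psi_s\|\to0$, and $\mathbb A-\mathbb J$ is bounded. Hence (3) is uniquely solvable, and the resolvent of the densely defined operator $\mathbb A_p$ is $O(1/|s|)$. Thus $\mathbb A_p$ generates an analytic semigroup.

In the hyperbolic class, consider (3) in $\mathcal C(\Omega)$. The functions $\psi_s=e^{s(x-1)}$ are uniformly bounded and $[p,\psi_s]\to0$, so $\mathbb I-\psi_s\otimes p$ has a uniformly bounded inverse. The operators $\mathbb G_s\eta=\int_x^1e^{s(x-\xi)}\eta(\xi)d\xi$ are uniformly bounded from $\mathcal H$ to $\mathcal C(\Omega)$. They tend strongly to zero, by integration by parts for smooth $\eta$. Since $\mathbb A-\mathbb J:\mathcal C(\Omega)\to\mathcal H$ is compact, $\mathbb G_s(\mathbb A-\mathbb J)\to0$ in norm. The resolvent therefore exists and stays bounded. On the domain of $\mathbb A_p$,
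$$\operatorname{Re}\int_0^1(\mathbb Au)\bar u\le\tfrac12|[p,u]|^2-\tfrac12|u(0)|^2+C|u(0)|\|u\|+C\|u\|^2\le C'\|u\|^2,$$
and the Lumer–Phillips theorem gives generation.

In both classes these limits are uniform on compact sets of $(p,h)$, and the analytic Fredholm theorem shows that $\sigma(p)$ is discrete. This proves (i). By the Gearhart–Prüss theorem [14], a semigroup on a Hilbert space has growth bound below $\omega$ if its resolvent exists and is bounded on $\operatorname{Re}s\ge\omega$. This gives (ii).

For (iii), the function $v_s=\mathbb M_p(s)^{-1}(0,1)$ spans $\ker(s-\mathbb A)$ and is bounded in $\mathcal H$ on $\operatorname{Re}s\ge\omega$. A point of $\sigma(p+e)$ in this half-plane would satisfy $[e,v_s]=1$, which is impossible for small $e$. ∎

By Lemma 1, $s-\mathbb A:\mathcal D\to\mathcal H$ is Fredholm of index one. The *uncontrollable spectrum* and its abscissa are
$$\sigma_u=\{s:(s-\mathbb A)\mathcal D\ne\mathcal H\},\qquad\omega_u=\sup\operatorname{Re}\sigma_u,$$
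with $\sup\emptyset=-\infty$. Clearly $\sigma_u\subset\sigma(p)$ for every $p$.

If $s\in\sigma_u$, some $\phi\neq0$ annihilates the range of $s-\mathbb A$. Then $[\phi,u(\cdot,t)]=e^{st}[\phi,u(\cdot,0)]$ for every input. The plant is called *stabilizable* if $\omega_u<0$. This Hautus condition is thus necessary for exponential stabilization by any controller.

### C. Definitions and Technical Results

An HS operator $\mathbb S$ is *regular* if $\mathbb S\mathcal D\subset\mathcal D$ and $(\mathbb Su)(1)=[n,u]$ on $\mathcal D$ for some $n\in\mathcal H$, called its *gain*. On $\mathcal D$, set
$$\Lambda\mathbb X=\mathbb X\mathbb A-\mathbb J\mathbb X.$$

A transformation $\mathbb T=\mathbb I-\mathbb F_k$ is *admissible* if $\mathbb F_k$ is regular and the *residual* $\mathbb R=\Lambda\mathbb T$ extends to an HS operator $\mathbb F_\delta$. Its feedback gain $p=k(1,\cdot)$ is the gain of $\mathbb F_k$. In closed loop, $w=\mathbb Tu$ satisfies
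$$w_t=\mathbb Jw+\int_0^1\delta(x,y)u(y,t)\,dy,\qquad w(1,t)=0.$$
For piecewise smooth kernels, admissibility amounts to the usual boundary conditions, displayed in Sections IV and V. The Kernel-PIDE is the equation $\delta=0$.

A *direction* is a regular $\mathbb S$ for which $\Lambda\mathbb S$ is HS. The admissible transformations form an affine space over the directions. Propositions 1 and 3 establish the following property for the two classes, independently of Section III.

**Property (F).** *There are a real admissible $\mathbb T_0$ and a linear bijection $g\mapsto\mathbb S_g$ from $\mathcal L^2(\Omega^2)$ onto the directions, both independent of $h$, with $\mathbb S_g$ real for real $g$. The kernel and gain of $\mathbb S_g$ depend boundedly on $g$. The map $g\mapsto\Lambda\mathbb S_g$ is the identity plus a compact operator.*

**Lemma 2.** *For every $s_0>0$, the functions $\psi_s$, $s\ge s_0$, span a dense subspace of $\mathcal H$. A compact operator $\mathbb X$ which preserves $\mathcal D$ and commutes with $\mathbb J$ on $\mathcal D$ is zero.*

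*Proof.* Each $\psi_s$ is a nonzero multiple of $e^{sx}$ or of $\sinh(x\sqrt{s+c})$. Density follows from analytic continuation and uniqueness of the Fourier transform. Since $\ker(s-\mathbb J)$ is one-dimensional, $\mathbb X\psi_s=m(s)\psi_s$. The continuous function $m$ takes values in the countable spectrum of $\mathbb X$, so it is constant. Hence $\mathbb X=m\mathbb I$, and compactness forces $m=0$. ∎

The next lemma attaches a direction to a controllable closed-loop eigenvalue.

**Lemma 3.** *Let $\mathbb T$ be admissible, with gain $p$ and residual $\mathbb R$, and let $s\in\sigma(p)\setminus(\sigma_u\cup\sigma_0)$. There is $\phi\in\mathcal H$ such that $\mathbb S=\mathbb G_s\mathbb T+\psi_s\otimes\phi$ is a direction and*
$$\mathbb S(s-\mathbb A)=\mathbb T-\mathbb G_s\mathbb R,\qquad\Lambda\mathbb S=\mathbb G_s\mathbb R. \tag{4}$$

*Proof.* The range of $\mathbb M_p(s)$ is closed and proper. Hence there is $(\phi,\beta)\ne0$ such that
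$$[\phi,(s-\mathbb A)u]=\beta\,(u(1)-[p,u])=\beta\,(\mathbb Tu)(1),\qquad u\in\mathcal D.$$
Since $s\notin\sigma_u$, $\beta$ is nonzero and can be normalized to one.

The operator $\mathbb S$ is HS, maps $\mathcal H$ into $\mathcal D$, has gain $\phi$, and satisfies $(s-\mathbb J)\mathbb S=\mathbb T$. By (1),
$$\mathbb S(s-\mathbb A)u=\mathbb G_s\big((s-\mathbb J)\mathbb Tu-\mathbb Ru\big)+(\mathbb Tu)(1)\psi_s=\mathbb Tu-\mathbb G_s\mathbb Ru.$$
Finally, $\Lambda\mathbb S=(s-\mathbb J)\mathbb S-\mathbb S(s-\mathbb A)=\mathbb G_s\mathbb R$. ∎

## III. Least-Squares Formulation of the Kernel Equations

### A. Stability from Optimality

Consider the convex problem
$$\text{minimize: }\ \iint_{\Omega^2}\varrho(x)\,|\delta(x,y)|^2\,dx\,dy\qquad\text{subject to: }\ \mathbb T\text{ admissible}. \tag{5}$$
Let $\mathcal N$ be the space of directions $\mathbb N$ with $\Lambda\mathbb N=0$. By (F), it is finite-dimensional.

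**Theorem 1.** *For every plant of either class, the following statements hold.*

(i) *Problem (5) has a real minimizer. All minimizers have the same residual $\mathbb R_*$ and differ by elements of $\mathcal N$.*

(ii) *Let $p$ be the gain of a minimizer. If $\mathbb R_*=0$, then $\sigma(p)\subset\sigma_0$. Otherwise, every $s\in\sigma(p)\setminus(\sigma_u\cup\sigma_0)$ satisfies*
$$\langle\mathbb G_s\mathbb R_*,\mathbb R_*\rangle=0. \tag{6}$$
*In both cases $\sigma(p)\setminus\sigma_u$ lies in $\operatorname{Re}s\le-\alpha$, and so*
$$\omega_u\le\omega(p)\le\max\{\omega_u,-\alpha\}. \tag{7}$$

(iii) *All minimizers give the same closed-loop spectrum, and hence the same growth bound $\omega_*$. For each $\omega>\omega_*$ there is $\gamma>0$ such that every admissible transformation with $\|\mathbb R\|^2\le\|\mathbb R_*\|^2+\gamma$ gives growth bound at most $\omega$.*

(iv) *$\mathbb R_*=0$ if and only if $\sigma_u=\emptyset$.*

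When $-\alpha\le\omega_u$, (7) shows that the least-squares feedback attains the best growth bound of any controller. Part (iv) locates the plants without an exact kernel. For the hyperbolic class it is essentially known [5], [15].

*Proof.* (i) By (F), the residuals form a closed affine subspace. Its unique element of least norm is characterized by
$$\langle\Lambda\mathbb S,\mathbb R_*\rangle=0\quad\text{for every direction }\mathbb S. \tag{8}$$
Since the coefficients are real, the real part of a minimizer is a minimizer.

(ii) Let $\mathbb T$ be a minimizer. If $\mathbb R_*\ne0$, then (6) follows from (8) and Lemma 3. Since $\mathbb G_s\mathbb R_*\ne0$, inequality (2) gives $\operatorname{Re}s\le-\alpha$. The points of $\sigma_0$ satisfy the same bound.

Suppose that $\mathbb R_*=0$. For large real $s$, the function $v_s=\mathbb M_p(s)^{-1}(0,1)$ satisfies $\mathbb Tv_s=\psi_s$. By Lemma 2, $\mathbb T$ has dense range, so it is invertible by the Fredholm alternative. It maps closed-loop eigenfunctions to target eigenfunctions, whence $\sigma(p)\subset\sigma_0$. In both cases Lemma 1 gives (7).

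(iii) Let $\mathbb N\in\mathcal N$ have gain $n$. The first step is to show that
$$[n,v]=0\quad\text{for all }v\in\ker(s-\mathbb A),\ s\notin\sigma_u. \tag{9}$$
Suppose that $s$ is real and large and that $[n,v_s]\neq0$. Then $\mathbb T-\mathbb N/[n,v_s]$ is a minimizer whose closed loop has the eigenfunction $v_s$. This contradicts (7), so (9) holds for large real $s$.

For general $s\notin\sigma_u$, the kernel of $s-\mathbb A$ is spanned by one function $v$. Choose $q$ with $[q,v]\ne v(1)$, so that $s\notin\sigma(q)$. The function $z\mapsto[n,\mathbb M_q(z)^{-1}(0,1)]$ is holomorphic on the connected set $\mathbb C\setminus\sigma(q)$ and vanishes for large real $z$. It therefore vanishes at $s$, which proves (9).

By (9), adding $n$ to any gain leaves the closed-loop spectrum unchanged. This proves the first assertion. For the second, (8) gives $\|\mathbb R-\mathbb R_*\|^2\le\gamma$. By (F), the transformation can then be written as $\mathbb T+\mathbb N+\mathbb S_g$, with $\mathbb N\in\mathcal N$ and $\|g\|\le C\sqrt\gamma$. The term $\mathbb N$ does not affect the spectrum, and Lemma 1(iii) applies to $\mathbb S_g$.

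(iv) If $\mathbb R_*=0$, the functions $v_s=\mathbb T^{-1}\psi_s$, for large real $s$, span a dense subspace. Any $\phi$ annihilating $(z-\mathbb A)\mathcal D$ satisfies $(z-s)[\phi,v_s]=0$, so $\phi=0$. Hence $\sigma_u=\emptyset$.

If $\mathbb R_*\ne0$, then $\mathcal N\ne\{0\}$ by (F). Let $\mathbb W=(s-\mathbb A_0)^{-1}$ for a large real $s$. For $\mathbb N\in\mathcal N$ and $v\in\ker(s-\mathbb A)$, (9) gives $\mathbb Nv=[n,v]\psi_s=0$. Hence, on $\mathcal D$,
$$\mathbb N\mathbb W(s-\mathbb A)=\mathbb N=(s-\mathbb J)\mathbb N\mathbb W.$$
Thus $\mathbb N\mapsto\mathbb N\mathbb W$ maps $\mathcal N$ injectively into itself. An eigenvector $\mathbb N$ of this map, with eigenvalue $\nu\neq0$, satisfies
$$\mathbb N\mathbb A=\mathbb J\mathbb N=\mu\mathbb N,\qquad\mu=s-1/\nu. \tag{10}$$
Therefore $\mu\in\sigma_u$. ∎

### B. Passage Through a Loss of Controllability

A plant without an exact kernel also obstructs the exact design for its controllable neighbours. Let $\mathbb B$ be a real HS operator. Consider the plants $\mathbb A+\theta\mathbb B$, $\theta$ real, and write $\Lambda_\theta\mathbb X=\Lambda\mathbb X+\theta\mathbb X\mathbb B$. For $\varepsilon>0$, the problem
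$$\underset{g}{\text{minimize: }}\ \|\Lambda_\theta(\mathbb T_0+\mathbb S_g)\|^2+\varepsilon\|g\|^2 \tag{11}$$
has a unique solution. By the normal equations, it is real and analytic in $\theta$. In Sections IV and V, $g$ is simply $k_{xx}-k_{yy}$ or $k_x+k_y$.

**Theorem 2.** *Let $\alpha>0$, and let the plant at $\theta=0$ be stabilizable. Assume that $\mathcal N$ is spanned by one real operator $\mathbb N$ (simplicity) and that $\kappa=\langle\mathbb N\mathbb B,\mathbb R_*\rangle\ne0$ (transversality).*

(i) *For small $\theta\ne0$, the Kernel-PIDE has a unique solution, whose norm is of exact order $1/|\theta|$.*

(ii) *There are $\theta_0,\varepsilon_0>0$ such that the feedback obtained from (11) is exponentially stabilizing for all $|\theta|\le\theta_0$ and $0<\varepsilon\le\varepsilon_0$.*

*Proof.* Relation (10) holds with a real $\mu<0$. Write $\mathbb N=\mathbb S_{g_0}$, normalized so that $\|g_0\|=1$. Decompose $g=g'+zg_0$ with $g'\perp g_0$, and put $\tau=\theta z$. Then
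$$\Lambda_\theta\mathbb S_g=\mathbb L_\theta(g',\tau):=\Lambda_\theta\mathbb S_{g'}+\tau\mathbb N\mathbb B.$$
By (F), $g'\mapsto\Lambda\mathbb S_{g'}$ is an isomorphism from $g_0^\perp$ onto $\mathbb R_*^\perp$. Also $\langle\mathbb L_0(g',\tau),\mathbb R_*\rangle=\tau\kappa$. Hence $\mathbb L_\theta$ is an isomorphism for small $\theta$, with inverse continuous in $\theta$.

(i) The exact kernel is determined by $\mathbb L_\theta(g',\tau)=-\Lambda_\theta\mathbb T_0$. As $\theta\to0$, $g'$ converges and $\tau\to-\|\mathbb R_*\|^2/\kappa\neq0$. Since $z=\tau/\theta$, the claim follows.

(ii) Suppose the contrary. Then there are $\theta_j\to0$ and $\varepsilon_j\to0$ whose minimizers $\mathbb T_j$ have closed-loop eigenvalues $s_j$ with $\operatorname{Re}s_j\ge0$.

*Limit of the residuals.* Comparison with $g=0$ bounds the residuals $\mathbb R_j$, and hence bounds $(g_j',\tau_j)$. Stationarity in $g'$ shows that the projection of $\mathbb R_j$ onto $\mathbb R_*^\perp$ tends to zero. Along a subsequence, therefore, $\mathbb R_j\to t\mathbb R_*$, the $g_j'$ converge, and $\tau_j\to\tau$, where
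$$\tau\kappa=(t-1)\|\mathbb R_*\|^2. \tag{12}$$
Stationarity in $z$ gives $\tau_j\langle\mathbb R_j,\mathbb N\mathbb B\rangle=-\varepsilon_jz_j^2\le0$. In the limit $t\tau\kappa\le0$, so $0\le t\le1$.

*Boundedness of the eigenvalues.* By (10), the range of $\mathbb N$ is the line $\ker(\mu-\mathbb J)$. The formula $(\mathbb Nu)(1)=[n,u]$ therefore extends to $\mathcal H$, and $[n,(\mu-\mathbb A)u]=0$ on $\mathcal D$. An eigenfunction $v$ for $s_j$ then satisfies $(s_j-\mu)[n,v]=\theta_j[n,\mathbb Bv]$. Thus $s_j$ is also an eigenvalue of the plant $\theta_j$ under the gain
$$p_j'-\frac{\tau_j}{s_j-\mu}\,\mathbb B^\top n,$$
where $p_j'$ is the gain of $\mathbb T_0+\mathbb S_{g_j'}$. These gains lie in a compact set. By Lemma 1(i), $s_j\to s$ along a subsequence, with $\operatorname{Re}s\ge0$.

*Contradiction.* The operator $s-\mathbb A$ is onto, and surjectivity is an open property. Lemma 3 therefore applies to the plant $\theta_j$ for large $j$. It gives directions $\mathbb S_j=\mathbb S_{g_j''}+\zeta_j\mathbb N$, with $g_j''\perp g_0$, such that $\mathbb L_{\theta_j}(g_j'',\theta_j\zeta_j)=\mathbb G_{s_j}\mathbb R_j$. Hence the $g_j''$ converge and $\theta_j\zeta_j\to\zeta$, where
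$$\zeta\kappa=t\langle\mathbb G_s\mathbb R_*,\mathbb R_*\rangle.$$
Multiply the first identity in (4) by $\theta_j$. Since $\theta_j\mathbb S_j\to\zeta\mathbb N$ and $\theta_j\mathbb T_j\to\tau\mathbb N$, the limit is $\zeta(s-\mu)=\tau$. With (12), this gives
$$t\,\langle\mathbb G_s\mathbb R_*,\mathbb R_*\rangle+(1-t)\,\frac{\|\mathbb R_*\|^2}{s-\mu}=0.$$
By (2) and $\mu<0$, the left side is a convex combination of two numbers with positive real part. This is impossible. ∎

## IV. Parabolic PIDE and the Fredholm Operator

### A. Problem Setting

The plant is
$$u_t=u_{xx}+\lambda(x)u+\int_0^1h(x,y)u(y,t)\,dy,\qquad u(0,t)=0,\quad u(1,t)=U(t).$$
Let $k=P$ on $\Omega_L$ and $k=Q$ on $\Omega_U$, with $P,Q$ of class $\mathcal C^2$. Put $\ell(x)=P(x,x)-Q(x,x)$, and let $g=k_{xx}-k_{yy}$ on each triangle. For $u\in\mathcal D$, integration by parts gives
$$(\mathbb F_ku)''-\mathbb F_ku''=\mathbb F_gu+2\ell'u+P(x,0)u'(0)-Q(x,1)u'(1)+Q_y(x,1)u(1). \tag{13}$$
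The residual $(\Lambda\mathbb T)u$ equals (13) plus $\mathbb T(\lambda+c+\mathbb F_h)u$. Admissibility therefore reads
$$P(x,0)=Q(0,y)=Q(x,1)=Q_y(x,1)=0,\qquad2\ell'+\lambda+c=0, \tag{14}$$
and the residual function is
$$\delta=k_{xx}-k_{yy}-(\lambda(y)+c)k+h-\int_0^1k(x,\xi)h(\xi,y)\,d\xi.$$

### B. Kernel-PIDE as a Least-Squares Problem

**Proposition 1.** *The parabolic class has Property (F). If $\lambda$ is a polynomial, then $\mathbb T_0+\mathbb S_g$ has polynomial kernels $P,Q$ for a dense set of $g$.*

*Proof.* Put $a=(x+y)/2$ and $b=(x-y)/2$. For $\mathbb T_0$, take $Q=0$ and $P=\ell(a)-\ell(b)$, where $\ell(x)=-\frac12\int_0^x(\lambda+c)$. These satisfy (14).

Let $g$ be polynomial on each triangle, with the polynomial $g_U$ on $\Omega_U$ odd in $x$. Such functions are dense in $\mathcal L^2(\Omega^2)$. Define $k_g$ by
$$Q(x,y)=-\frac12\int_y^1\!\int_{x+y-\tau}^{x-y+\tau}g_U(\xi,\tau)\,d\xi\,d\tau,$$
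$$P(x,y)=Q(a,a)-Q(b,b)+\int_b^a\!\int_0^bg(\xi+\tau,\xi-\tau)\,d\tau\,d\xi.$$
These polynomials satisfy $k_{xx}-k_{yy}=g$, the four boundary conditions in (14), and $\ell=0$. By (13), $\mathbb S_g=-\mathbb F_{k_g}$ is a direction, and
$$\Lambda\mathbb S_g=\mathbb F_g+\mathbb S_g(\lambda+c+\mathbb F_h). \tag{15}$$

In the first integral $|\xi|\le\tau$, so oddness gives $\sup|k_g|\le C\|g\|$. The construction thus extends by continuity to every $g$. Regularity and (15) persist, because (13) makes $\mathbb S_gu$ converge in $H^2$. A bounded map from $\mathcal L^2(\Omega^2)$ to $\mathcal L^\infty(\Omega^2)$ is HS, hence compact, as a map into $\mathcal L^2(\Omega^2)$. The last term of (15) is therefore compact in $g$.

Given any direction $\mathbb S$, define $g$ by $\mathbb F_g=\Lambda\mathbb S-\mathbb S(\lambda+c+\mathbb F_h)$. Then $\mathbb S-\mathbb S_g$ commutes with $\mathbb J$ and vanishes by Lemma 2. The same formula recovers $g$ from $\mathbb S_g$, so the map is bijective. ∎

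**Proposition 2.** *For every minimizer of (5), the eigenvalues in $\sigma(p)\setminus\sigma_u$ are real and at most $-c-\pi^2$. At most one of them lies strictly between two consecutive target eigenvalues.*

*If the plant is stabilizable, every minimizer stabilizes it exponentially. If in addition $\lambda$ is a polynomial, so does every minimizer of (5) over polynomials $P,Q$ of degree at most $d$, for all sufficiently large $d$.*

*Proof.* Only the case $\mathbb R_*\ne0$ of the spectral statement needs attention. Expanding the residual in the functions $\sin(j\pi x)$ turns (6) into
$$\sum_{j\ge1}\frac{r_j}{s+c+j^2\pi^2}=0,\qquad r_j\ge0,\quad\sum_j r_j=\|\mathbb R_*\|^2>0.$$
The sum is nonreal for nonreal $s$, positive for $s>-c-\pi^2$, and strictly decreasing between target eigenvalues. This proves the spectral statement, and stability follows from (7).

By Proposition 1, the minimum at degree $d$ tends to $\|\mathbb R_*\|^2$. Theorem 1(iii) gives the last assertion. ∎

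## V. Hyperbolic PIDE and the Fredholm Operator

### A. Problem Setting

The plant, as in [3] and [10], is
$$u_t=u_x+f(x)u(0,t)+\int_0^1h(x,y)u(y,t)\,dy,\qquad u(1,t)=U(t).$$
Let $P,Q$ be of class $\mathcal C^1$, with $g=k_x+k_y$ on each triangle and $b=P(\cdot,0)$. Integration by parts gives
$$(\Lambda\mathbb T)u=\mathbb F_gu+\mathbb T\mathbb F_hu+(b+\mathbb Tf)\,u(0)-Q(x,1)u(1). \tag{16}$$
Admissibility therefore reads
$$Q(x,1)=0,\qquad\delta_0:=b+f-\mathbb F_kf=0. \tag{17}$$
These are the equality constraints of [10]. Let $\Delta_1$ and $\Delta_2$ be the integrals of $|\delta|^2$ over $\Omega_L$ and $\Omega_U$. For $\alpha=0$, problem (5) minimizes $\Delta_1+\Delta_2$. The program of [10] minimizes an upper bound for $\sqrt{\Delta_1}+\sqrt{\Delta_2}$.

### B. Kernel-PIDE as a Least-Squares Problem

**Proposition 3.** *The hyperbolic class has Property (F). If $f$ is a polynomial, then $\mathbb T_0+\mathbb S_g$ has polynomial kernels $P,Q$ for a dense set of $g$.*

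*Proof.* For $g\in\mathcal L^2(\Omega^2)$ and $b\in\mathcal H$, define $k_{g,b}$ by
$$P(x,y)=b(x-y)+\int_0^yg(x-y+\tau,\tau)\,d\tau,\qquad Q(x,y)=-\int_y^1g(x-y+\tau,\tau)\,d\tau. \tag{18}$$
The kernel and $P(1,\cdot)$ depend boundedly on $(g,b)$. Regularity and (16) extend from smooth data by continuity.

Let $\mathbb Vw=w-f*w$, where $(f*w)(x)=\int_0^xf(x-y)w(y)dy$. This Volterra operator is invertible. The condition $\delta_0=0$ becomes
$$\mathbb Vb=\mathbb F_{k_{g,0}}f-f, \tag{19}$$
which determines $b$ as a continuous affine function of $g$. Denote the resulting admissible transformation by $\mathbb T_0+\mathbb S_g$, with $\mathbb S_g$ linear in $g$. By (16),
$$\Lambda\mathbb S_g=\mathbb F_g+\mathbb S_g\mathbb F_h.$$

*Compactness.* For fixed $u\in H^1$, this identity gives $(\mathbb S_gu)'=\mathbb S_g(u'+fu(0))-\mathbb F_gu$. Hence $g\mapsto\mathbb S_gu$ is bounded into $H^1$ and compact into $\mathcal H$. It follows that $g\mapsto\mathbb S_g\mathbb F_h$ is compact for polynomial $h$, and by approximation for every $h$.

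*Bijectivity.* Given a direction $\mathbb S$, define $g$ by $\mathbb F_g=\Lambda\mathbb S-\mathbb S\mathbb F_h$. Then $\mathbb X=\mathbb S-\mathbb S_g$ satisfies $(\mathbb Xu)'=\mathbb X(u'+fu(0))$. For $u=\mathbb Vw$ with $w\in H^1$, one has $u'+fu(0)=\mathbb Vw'$. Thus $\mathbb X\mathbb V$ commutes with $\mathbb J$, and Lemma 2 gives $\mathbb X=0$. The same formula recovers $g$ from $\mathbb S_g$.

*Polynomial kernels.* Let $f$ be a polynomial. As $Z(x,y)$ ranges over the real polynomials, the expressions
$$Z(x,0)-\int_0^xZ(x,y)f(y)\,dy \tag{20}$$
form an ideal of polynomials in $x$. Suppose that they have a common complex zero $x_0$. The choices $Z=y^j$, $j\ge1$, force $x_0=0$ or $f=0$. In either case the choice $Z=1$ gives the value one at $x_0$, a contradiction. Hence some $Z$ makes (20) identically one.

Now let $g$ be polynomial on each triangle. The solution $b$ of (19) is of class $\mathcal C^1$, so there are polynomials $b_m\to b$ in $\mathcal C^1$. The kernels $k_{g,b_m}$ are polynomial on each triangle. Their defects $\delta_0$ are the polynomials $e_m=\mathbb V(b_m-b)$, which tend to zero in $\mathcal C^1$. Subtracting $e_m(x)Z(x,y)$ from $P$ restores (17) exactly, and changes $g$ by a term that tends to zero. ∎

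Bound (7) alone does not give stability when $\alpha=0$. The next result excludes eigenvalues on the critical line.

**Proposition 4.** *Let $\alpha\ge0$. For every minimizer of (5), the eigenvalues in $\sigma(p)\setminus\sigma_u$ satisfy $\operatorname{Re}s<-\alpha$.*

*If the plant is stabilizable, every minimizer stabilizes it exponentially. If in addition $f$ is a polynomial, so does every minimizer of (5) over polynomials $P,Q$ of degree at most $d$, for all sufficiently large $d$.*

*Proof.* If $\mathbb R_*=0$, the closed-loop spectrum is empty. Otherwise, by Theorem 1, it suffices to exclude $s\in\sigma(p)\setminus\sigma_u$ with $\operatorname{Re}s=-\alpha$.

For such $s$, the adjoint of $\mathbb G_s$ in the weighted product is $\mathbb G_s^\dagger w=\int_0^xe^{s(x-\xi)}w(\xi)d\xi$. Thus $\mathbb G_s+\mathbb G_s^\dagger$ is a positive multiple of the orthogonal projection onto $\psi_s$. The real part of (6) shows that the range of $\mathbb R_*$ is orthogonal to $\psi_s$. Consequently $\mathbb G_s^\dagger\mathbb R_*=-\mathbb G_s\mathbb R_*$.

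Let $\mathbb S$ be the direction of Lemma 3. Then $\mathbb G_s\mathbb S$ is regular, and (4) gives
$$\Lambda(\mathbb G_s\mathbb S)=\mathbb S-\mathbb G_s(\mathbb T-\mathbb G_s\mathbb R_*)=\psi_s\otimes\phi+\mathbb G_s^2\mathbb R_*.$$
So $\mathbb G_s\mathbb S$ is a direction, and (8) yields
$$0=\langle\mathbb G_s^2\mathbb R_*,\mathbb R_*\rangle=-\|\mathbb G_s\mathbb R_*\|^2,$$
a contradiction.

For a stabilizable plant there is then no eigenvalue in $\operatorname{Re}s\ge0$, and Lemma 1 gives $\omega_*<0$. The polynomial statement follows from Proposition 3 and Theorem 1(iii). ∎

## VI. Examples

Kernels in this section are real, and $\alpha=0$ unless stated otherwise.

### A. Stabilizable Plants without an Exact Kernel

Let $\eta$ be a real polynomial with $\eta(0)=1$ and $\eta(1)=\eta'(1)=0$. Consider the hyperbolic plant with
$$f=-\eta'(0),\qquad h(x,y)=h(y)=\eta'(y)-\eta''(y). \tag{21}$$
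Direct computation gives
$$\int_x^1h=\eta'(x)-\eta(x),\qquad\mathbb A1=-1,\qquad[\eta',\mathbb Au]=-[\eta',u].$$
In particular $-1\in\sigma_u$. If $\phi$ annihilates $(s-\mathbb A)\mathcal D$ with $s\ne-1$, testing with $u=1$ gives $\int\phi=0$. Then $\phi$ annihilates $(s-\partial_x)\mathcal D=\mathcal H$. Hence $\sigma_u=\{-1\}$, and the plant is stabilizable.

For $\mathbb S_g\in\mathcal N$, the function $\mathbb S_g1$ is a multiple of $e^{-x}$, and $\mathbb F_g=-(\mathbb S_g1)\otimes h$. Thus $\mathcal N$ is one-dimensional, spanned by $e^{-x}\otimes\eta'$. By (F), the residuals form a hyperplane. Define
$$\Xi(x,y)=\eta(x)-\mathbf 1_{\{y>x\}},\qquad\Theta(x,y)=\int_0^x\eta-\min\{x,y\}.$$

**Lemma 4.** *For the plant (21), the set of residuals is $\{\delta:\iint\delta\,\Xi=1\}$. If a residual satisfies $\iint\delta\,\Theta<0$, the corresponding closed loop has a positive eigenvalue.*

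*Proof.* With $a=\mathbb T1$, equations (16) and (17) give $\delta=g+a(x)h(y)$ and $b=-fa$. Let $Y$ be of class $\mathcal C^1$ on each triangle, with $Y(0,\cdot)=0$ and
$$Y_x+Y_y=\beta(x):=-fY(x,0)-[h,Y(x,\cdot)].$$
Integrate $gY$ by parts along lines parallel to the diagonal, and use $\int_0^1k\,dy=1-a$. The terms containing $a$ cancel, leaving
$$\iint\delta\,Y=[p,Y(1,\cdot)]-\int_0^1\beta. \tag{22}$$
The choice $Y=\Xi$ has $\beta=\eta'$ and gives $\iint\delta\,\Xi=1$. This identifies the hyperplane.

The functions $v_s(y)=-\int_0^1e^{-s(1-x)}\Xi(x,y)\,dx$ are nonzero and satisfy $\mathbb Av_s=sv_s$. The zeros of $\chi(s)=v_s(1)-[p,v_s]$ are therefore closed-loop eigenvalues. The choice $Y=\Theta$ in (22) has $\beta=\eta-1$ and gives $\iint\delta\,\Theta=\chi(0)$.

As $s\to+\infty$, $sv_s(1)\to1$ and $\|sv_s\|\to0$, so $s\chi(s)\to1$ for every gain. Hence $\chi(0)<0$ forces a positive zero. ∎

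For $\eta=(1-x)^2(1+14x)$, the plant is
$$u_t=u_x-12\,u(0,t)+\int_0^1(66-138y+42y^2)\,u(y,t)\,dy.$$
It is open-loop unstable, since $p=0$ gives $\chi(0)=1-\int\eta=-1/2$. Here $\iint\Xi^2=8/5$, so the optimal residual is $\frac58\Xi$. Every admissible kernel therefore has
$$\sqrt{\Delta_1}+\sqrt{\Delta_2}\ge\sqrt{5/8}>e^{-1}.$$
The stability test of [10] requires this sum to be at most $e^{-1}$, so no kernel passes it.

The least-squares gains follow from $a'+a=-\int_0^1\delta\,dy$ and (18). They are
$$p(y)=\tfrac1{16}\left(-60y^2+740y^3-1165y^4+588y^5-98y^6\right)+C\eta'(y),$$
with $C$ an arbitrary real constant. All of them stabilize the plant, by Proposition 4.

The family (21) also illustrates Theorem 2. Take $\alpha>0$ and $\mathbb B=1\otimes\tilde h$. Then $\kappa$ is a nonzero multiple of $\iint e^{-x}\,\Xi(x,y)\tilde h(y)\,dx\,dy$, which vanishes only on a hyperplane of perturbations $\tilde h$.

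### B. Other Objectives Can Destabilize

**Proposition 5.** *Let the objective be $\sqrt{\Delta_1}+\sqrt{\Delta_2}$, or $\|\delta\|_{\mathcal L^r(\Omega^2)}$ with $1<r\le\infty$ and $r\ne2$. There is a stabilizable plant (21) for which the objective attains its minimum over admissible transformations, and every minimizer gives a positive closed-loop eigenvalue. For the first objective, the same holds over polynomial kernels of every sufficiently large degree.*

*Proof.* Let $q\in[1,\infty)$ be the exponent conjugate to $r$. Since $\Xi\ne0$ almost everywhere, Lemma 4 and Hölder's inequality show that the unique $\mathcal L^r$-optimal residual is a positive multiple of $\operatorname{sgn}(\Xi)|\Xi|^{q-1}$.

For the first objective, let $\Xi_L$ and $\Xi_U$ be the parts of $\Xi$ on the two triangles. Every residual satisfies
$$1\le\sqrt{\Delta_1}\,\|\Xi_L\|+\sqrt{\Delta_2}\,\|\Xi_U\|.$$
If $\|\Xi_L\|>\|\Xi_U\|$, the unique optimal residual is $\Xi_L/\|\Xi_L\|^2$, and every minimizing sequence converges to it in $\mathcal L^2$.

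Take $\eta=(1-x)^2+M\varphi'$, where $\varphi$ is a nonzero polynomial divisible by $x^3(1-x)^3$. As $M\to\infty$, $\Xi/M\to\varphi'(x)$ and $\Theta/M\to\varphi(x)$ uniformly. In particular,
$$M^{-2}\iint\Xi_L\Theta\to\int_0^1x\varphi'\varphi=-\tfrac12\int_0^1\varphi^2<0.$$
Moreover,
$$M^{-2}\big(\|\Xi_L\|^2-\|\Xi_U\|^2\big)\to I_1:=\int_0^1(2x-1)\varphi'^2,$$
$$M^{-q}\iint\operatorname{sgn}(\Xi)|\Xi|^{q-1}\Theta\to I_2:=\int_0^1\operatorname{sgn}(\varphi')|\varphi'|^{q-1}\varphi.$$
By Lemma 4, it suffices to achieve $I_1>0$ for the first objective and $I_2<0$ for the others.

For the tent function of height one with apex at $l\in(0,1)$,
$$I_1=\frac l{1-l}-\frac{1-l}l,\qquad I_2=\tfrac12\big(l^{2-q}-(1-l)^{2-q}\big).$$
Each has the required sign for a suitable $l$, since $q\ne2$. Polynomials divisible by $x^3(1-x)^3$ are dense in $W_0^{1,m}(0,1)$, where $m=\max\{2,q\}$. Both functionals are continuous at the tent function, whose derivative is nonzero almost everywhere. A suitable polynomial $\varphi$ therefore exists.

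Finally, by Proposition 3, the polynomial minimizers of the first objective form a minimizing sequence. Their residuals thus satisfy $\iint\delta\,\Theta<0$ for every sufficiently large degree. ∎

These examples do not contradict [10], which assumes that the Kernel-PIDE is solvable. They show that the choice of objective becomes decisive once that assumption is removed.

## VII. Conclusions

For the two scalar classes considered, minimizing the mean square residual of the kernel equations stabilizes every stabilizable plant. The minimizer is the usual backstepping kernel when one exists. Otherwise, stability follows from the optimality condition, with no use of an inverse kernel. In the hyperbolic design, the guarantee holds for $\Delta_1+\Delta_2$ and can fail for $\sqrt{\Delta_1}+\sqrt{\Delta_2}$.

The thresholds for the polynomial degree, the optimality gap and the regularization are not quantified here. Theorem 2 covers only simple transversal crossings. The construction in Lemma 3 uses the fact that the input is scalar, and no claim is made for several inputs.
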